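# A MAXIMAL ORACLE INEQUALITY AND POINTWISE RATES FOR THE CROSS VALIDATORY KERNEL ESTIMATE IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat r_n$ be the window estimate (or a usual compactly supported radial kernel estimate) of a regression $r$ on $\mathbb R^d$, with bandwidth chosen among all $h>0$ by cross validation on a bounded domain $A$. Let $I_n$ be the smallest mean integrated square error on $A$ given by a nonrandom bandwidth. We prove that
$$E\int_{A'}\ \sup_{m\ge n}\,(\hat r_m(x)-r(x))^2\,dx\le C\,I_n$$
for compact sets $A'$ interior to $A$ near which the design density is Lipschitz. The data are i.i.d. with a bounded, noisy response, and the design and the bias satisfy boundedness and nondegeneracy conditions. No smoothness of $r$ is assumed. With probability one, the square error at almost every point of $A'$ then has exactly the same exponent as $I_n$. On the Sobolev class $H^s$, $0<s<2$, the rate $(a_n/n)^{s/(2s+d)}$, with $a_n$ nondecreasing and slowly varying, is guaranteed almost everywhere if and only if $\sum 1/(na_n)<\infty$. For the window estimate on the line, the inequality can fail by a power of $n$ if the design density is only Hölder of order less than one.

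**Key words and phrases:** Cross-validation, nonparametric regression, kernel estimate, maximal inequality, almost everywhere convergence, integral test.

**Classification:** 62G08, 62G20

---

## 1. Introduction

Let $(X,Y)$, $(X_i,Y_i)$, $i\ge1$, be i.i.d. in $\mathbb R^d\times\mathbb R$, where $X$ has law $\mu$ and density $f$. The estimate of $r(x)=E(Y|X=x)$ due to Nadaraya (1964) and Watson (1964) is
$$r_n(x;h)=\sum_{i=1}^nY_iK((x-X_i)/h)\Big/\sum_{i=1}^nK((x-X_i)/h),\qquad 0/0=0. \tag{1.1}$$
Here $K$ is a probability density, equal to $\kappa(|x|)$ for $|x|\le1$ and to zero elsewhere. The function $\kappa$ is Lipschitz and nonincreasing, and $\kappa(t)\ge c(1-t)^\omega$ for some $c,\omega>0$. A constant $\kappa$ gives the *window estimate*. The triangular, Epanechnikov and biweight kernels are also covered.

Let $r_{n,i}$ be (1.1) computed without the $i$-th observation, and let $A$ be the domain of interest. The cross validation criterion is
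$$\alpha_n(h)=n^{-1}\sum_{i=1}^n(Y_i-r_{n,i}(X_i;h))^2\,1_A(X_i).$$
We take any measurable $\hat h_n>0$ with $\alpha_n(\hat h_n)\le\inf_{h>0}\alpha_n(h)+1/n$, and put $\hat r_n(x)=r_n(x;\hat h_n)$. The benchmark for this choice is
$$I_n=\inf_{h>0}I_n(h),\qquad I_n(h)=E\int_A(r_n(x;h)-r(x))^2\,\mu(dx).$$

The criterion is an average over $A$, while the estimate is read at individual points. We ask how much of the global accuracy $I_n$ is found at a fixed point as the sample grows.

## 2. Discussion and results

Hall (1984) proved that cross validation of the window estimate is asymptotically optimal for an averaged square error. Collomb, Sarda and Vieu (1985) objected that such a statement does not give convergence at a fixed $x$. They proved that $\hat r_n(x)\to r(x)$ in probability when $d=1$, $f$ and $r$ are twice differentiable, and the search is confined to bandwidths of order $n^{-1/5}$.

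The optimality theorem of Härdle and Marron (1985) again concerns averaged errors. So do the distribution-free results of Györfi, Kohler, Krzyżak and Walk (2002, Ch. 8) and Kohler, Krzyżak and Walk (2003). The uniform in bandwidth bounds of Einmahl and Mason (2005) control the random part of the error at a point, once the bandwidth has been located. They do not control the bias at the selected bandwidth.

There are also reasons for doubt. Global and pointwise optimality can conflict in the minimax sense: see Cai, Low and Zhao (2007) and Arbel, Gayraud and Rousseau (2013). Moreover, an integrated bound leaves a small set of bad points for each $n$, and these sets may sweep over the domain as $n$ grows.

We show that the global accuracy nevertheless passes to almost every point. Write
$$K_h=h^{-d}K(\cdot/h),\qquad P_hg=\frac{K_h*(fg)}{K_h*f},\qquad b_h=r-P_hr,\qquad D(h)=\int_Ab_h^2\,d\mu,$$
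and let $B(x,h)$ be the ball of centre $x$ and radius $h$. The letters $c,C$ denote positive constants which may change from line to line. Our conditions are the following.

(i) $Y$ is bounded, $\operatorname{Var}(Y|X)\ge c$ and $\int_Ar^2d\mu\ge c$.

(ii) $f$ is bounded, $E|X|<\infty$, $A$ is a bounded Borel set, and $\mu(B(x,h))\ge ch^d$ for $x\in A$ and $h\le1$.

(iii) $D(h)\ge c\,(h\wedge1)^4$ for all $h>0$.

(iv) $f$ is Lipschitz on an open set $U\subset A$.

Condition (iii) is a lower bound on the bias. For smooth $f$ and $r$ it says that the usual coefficient of $h^4$ is not zero, as in Hall (1984), and that no bandwidth in $(0,\infty]$ is unbiased on the whole of $A$. *If $A$ is a convex body carrying $\mu$, on which $f$ is bounded above and below, then (ii) and (iii) hold for every nonconstant bounded $r$* (Lemma 6).

**Theorem 1.** *Under (i)–(iv), for every compact $A'\subset U$ and every $n\ge2$,*
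$$E\int_{A'}\ \sup_{m\ge n}\,(\hat r_m(x)-r(x))^2\,dx\le C\,I_n. \tag{2.1}$$
*The constant depends only on $K,A,U,A'$ and the constants in (i)–(iv).*

The supremum is inside the integral. Thus an adversary who sees all the data, and chooses the worst sample size $m\ge n$ separately at each point, costs only a constant factor.

**Theorem 2.** *Assume (i)–(iv).*

*(a) For every $\delta>0$, w.p.1, for almost every $x\in U$,*
$$(\hat r_n(x)-r(x))^2=o\big(I_n\log^{1+\delta}(1/I_n)\big).$$

*(b) Let $\beta>0$ and $\limsup n^\beta I_n=\infty$. Then w.p.1, $\limsup n^\beta(\hat r_n(x)-r(x))^2=\infty$ for almost every $x\in A$. Hence, w.p.1, for almost every $x\in U$,*
$$\limsup_{n\to\infty}\frac{\log\,(\hat r_n(x)-r(x))^2}{\log n}=\limsup_{n\to\infty}\frac{\log I_n}{\log n}. \tag{2.2}$$

*(c) Let $I_n=O(n^{-\beta})$ and $0<\beta'<\beta$. There is a nonrandom set of Hausdorff dimension at most $d(1-2\beta+\beta')/(1-\beta)$, empty if this number is negative, with the following property. For each $x\in U$ outside it, $r^*(x)=\lim_{h\to0}P_hr(x)$ exists and $(\hat r_n(x)-r^*(x))^2=O(n^{-\beta'})$ w.p.1.*

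Note that $r^*=r$ almost everywhere and at all continuity points of $r$. On Sobolev classes the logarithmic factor can be determined exactly.

**Theorem 3.** *Let $0<s<2$. Let $a_n>0$ be nondecreasing with $a_{2n}/a_n\to1$, and put $\rho_n=(a_n/n)^{s/(2s+d)}$. Consider the distributions satisfying (i)–(iii) such that, on a neighbourhood of $\bar A$, $f$ is Lipschitz and positive and $r\in H^s$.*

*(a) If $\sum1/(na_n)<\infty$, then for each of them, w.p.1, $\hat r_n(x)-r(x)=o(\rho_n)$ for almost every $x$ interior to $A$.*

*(b) If $\sum1/(na_n)=\infty$, then for one of them, with $A=[0,1]^d$, w.p.1,*
$$\limsup|\hat r_n(x)-r(x)|/\rho_n=\infty\quad\text{for almost every }x\in A.$$
*When $s=1$, this $r$ can be taken Lipschitz.*

The last result shows that the objection of Collomb, Sarda and Vieu is justified, at the level of rates, as soon as (iv) is weakened on the Hölder scale.

**Theorem 4.** *Consider the window estimate with $d=1$ and $A=[0,1]$, and let $0<\gamma<1$. There exist $\delta>0$ and a distribution satisfying (i)–(iii), with $r\in C^\infty$ and $f$ Hölder of order $\gamma$ on $A$, such that w.p.1*
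$$\limsup\frac{(\hat r_n(x)-r(x))^2}{n^\delta I_n}=\infty\quad\text{for almost every }x\in[0.4,0.6].$$

**Remark on adaptation.** On Hölder classes, $(\log n/n)^{s/(2s+d)}$ is the optimal uniform rate (Stone, 1982). It is also the adaptive rate at a prescribed point (Lepski, 1990, for $d=1$). By Theorem 3, ordinary cross validation reaches this rate almost everywhere on $H^s$ up to a power of $\log\log n$, and in general it does not reach the rate itself. Our statement concerns a fixed distribution and is not a minimax bound at a prescribed point.

**Remark on the method.** Collomb, Sarda and Vieu enclose $\hat h_n$ between two nearly equal nonrandom bandwidths. Without smoothness we have no such enclosure, and we use two other facts.

- The risk $I_n$ has the order of the sum of the variances at all later dyadic sample sizes (Lemma 3).
- The integrated bias at one bandwidth controls the pointwise supremum of the biases at all smaller bandwidths (Lemma 4).

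The second fact is a local and weighted form of the strong converse inequalities of approximation theory (Ditzian and Ivanov, 1993), obtained with Caccioppoli's cutoff argument. The use of differentiation theory in pointwise regression estimation goes back to Devroye (1981).

Cross validation enters only through Lemma 2, a quantitative form of the optimality proved by Hall and by Härdle and Marron. The theorems therefore hold for every bandwidth selector satisfying that lemma.

## 3. Proofs

We write $\|\cdot\|_q$ for the norm of $L^q(P)$, $\|\cdot\|$ for that of $L^2(dx)$, and $|F|$ for the Lebesgue measure of a set $F$. The Hardy–Littlewood maximal operator $M$ satisfies $\|Mg\|\le C\|g\|$ (Stein, 1970).

### 3.1. Preliminary results

Conditions (i)–(iii) are assumed in Lemmas 1–5. Put
$$k=1+n(h\wedge1)^d,\qquad \zeta_n(x;h)=r_n(x;h)-P_hr(x).$$
For $x\in A$ we have $p:=EK((x-X)/h)\asymp(h\wedge1)^d$. For $l=0,1$, let $S_n^l$ be the sum $\sum_{i\le n}Y_i^lK((x-X_i)/h)$ minus its mean. Then, even when the window is empty,
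$$\zeta_n=(S_n^1-r_nS_n^0)/(np). \tag{3.1}$$

**Lemma 1.** *For $x\in A$ and $q\ge2$, $\|\zeta_n(x;h)\|_q\le C_qk^{-1/2}$. For all $h>0$,*
$$c\,(D(h)+1/k)\le I_n(h)\le D(h)+C/k.$$
*If $D(h)+1/k$ is below a suitable constant, then also $I_n(h)\ge D(h)+c/k$.*

*Proof.* The moment bound is trivial for $k<2$. Otherwise it follows from (3.1) and Rosenthal's inequality. Likewise $E\zeta_n=-E(\zeta_nS_n^0)/(np)=O(1/k)$. Hence
$$I_n(h)=D(h)+\int_AE\zeta_n^2\,d\mu+O(\sqrt{D(h)}/k). \tag{3.2}$$

Let $N$ be the number of observations having positive weight at $x$. Given the design, $r_n$ has variance at least $c/N$ if $N>0$, and square error $r(x)^2$ if $N=0$. Also
$$E(1_{N>0}/N)\ge P(N>0)^2/EN.$$
Therefore $\operatorname{Var}r_n\ge c/k$ if $k\ge2$, and $E(r_n-r)^2\ge c\,r(x)^2$ if $k<2$. In both cases $I_n(h)\ge c/k$. The assertions follow from these bounds, (3.2), and $D(h)\le2I_n(h)+C/k$. ∎

Define
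$$J_j=\inf_{h>0}\{D(h)+2^{-j}(h\wedge1)^{-d}\}.$$
Lemma 1, Lebesgue's differentiation theorem and (iii) give
$$I_n\asymp J_j\ \ (2^j\le n<2^{j+1}),\qquad J_j\downarrow0,\qquad J_{j+1}\ge J_j/2,\qquad J_j\ge c\,2^{-4j/(4+d)}. \tag{3.3}$$
We introduce the nonrandom sets
$$H_n=\{h>0:\ I_{n-1}(h)\le(1+n^{-1/30})\,I_{n-1}\}.$$

**Lemma 2.** $P(\hat h_n\notin H_n)\le Cn^{-3}$.

*Proof.* Let $n$ be large, and put
$$\varepsilon_i=Y_i-r(X_i),\qquad Z(h)=n\alpha_n(h)-\sum_i\varepsilon_i^21_A(X_i).$$
Then $EZ(h)=nI_{n-1}(h)\ge cn^{1/5}$.

*Effect of one observation.* Fix $h$. Let $\Delta(x,y)$ be the increment of $Z$ when the point $(x,y)$ is added to a sample of size $n-1$. In that sample, let $R_i$ be the leave-one-out estimate at $X_i$, let $e_i=R_i-r(X_i)$, and let $N_i$ count the other points within $h/2$ of $X_i$.

For $X_i\in A$, the addition changes $R_i$ by $w_i(y-R_i)$, where $w_i$ depends only on the design. Put $w_i=0$ for $X_i\notin A$. With $B=A\cap B(x,h)$ we have
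$$0\le w_i\le C\,1_B(X_i)/(1+N_i),\qquad \sum_iw_i\le C.$$
The second bound follows by cutting $B(x,h)$ into boundedly many sets of diameter at most $h/2$. Expanding the squares gives $|\Delta|\le C$ and
$$|\Delta|\le C\Big(1_A(x)|r_{n-1}(x;h)-r(x)|+\sum w_i|e_i|+\sum w_i^2+\Big|\sum w_i(y-r(X_i))\varepsilon_i\Big|\Big).$$
Given the design, the last sum has $L^q$ norm at most $C_q(\sum w_i^2)^{1/2}$.

Given $X_1\in A$, the variable $N_1$ is binomial with mean at least $c(k-1)$. So $(1+N_1)^{-1}$ has conditional $L^q$ norm at most $C_q/k$. For a small $c'>0$, the event $1+N_1<c'k$ has conditional probability at most $Ce^{-ck}$.

Let $F_i\ge0$ be variables defined symmetrically in the observations. Since $n\mu(B)\le Ck$, the inequalities of Jensen and Cauchy–Schwarz give
$$E\Big(\sum w_iF_i\Big)^q\le C_q\sum Ew_iF_i^q\le C_q\sup_{z\in A}E(F_1^{2q}|X_1=z)^{1/2}.$$
We apply this to $F_i=|e_i+b_h(X_i)|$ (using Lemma 1), to $F_i=(1+N_i)^{-1}$, and to $F_i=1\{1+N_i<c'k\}$. What remains of $\sum w_i|e_i|$ is at most $Ck^{-1}\sum(1_B|b_h|)(X_i)$, to which Rosenthal's inequality applies. We obtain
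$$\|\Delta(x,y)\|_q\le C_q\Big(k^{-1/2}+1_A(x)|b_h(x)|+\frac nk\int_{B}|b_h|\,d\mu\Big).$$
Every ball of radius $h$ has mass at most $Ck/n$. By Cauchy–Schwarz and Fubini,
$$\int\|\Delta(x,y)\|_q^2\,P_{X,Y}(dx,dy)\le C_q(1/k+D(h))\le C_qI_{n-1}(h). \tag{3.4}$$

*Concentration.* The differences $d_i$ of the Doob martingale of $Z(h)$ are bounded by $C$. By the inequalities of Jensen and Minkowski, the $L^{q/2}$ norm of $E(d_i^2|\mathcal F_{i-1})$ is at most the left side of (3.4). Burkholder's (1973) inequality states that
$$\Big\|\sum d_i\Big\|_q\le C_q\Big(\Big\|\sum E(d_i^2|\mathcal F_{i-1})\Big\|_{q/2}^{1/2}+\big\|\max|d_i|\big\|_q\Big).$$
It gives $\|Z(h)/EZ(h)-1\|_q\le C_qn^{-1/10}$ for every $q$. Hence, on any grid of polynomial size, $|Z/EZ-1|\le n^{-1/20}$ with probability at least $1-Cn^{-4}$.

*Passage to all $h$.* Consider the event that $\max|X_i|\le n^5$ and that the mutual distances of the $X_i$ differ from one another and from zero by at least $n^{-5d-4}$. By (ii) its probability is at least $1-Cn^{-4}$.

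These distances cut $(0,\infty)$ into intervals. We attach each distance to the interval on its right if $\kappa(1)>0$, and to the one on its left otherwise. On our event, $Z$ is Lipschitz on each interval with constant $n^C$. Indeed, an estimate with at most one positive weight is constant there, and an estimate with two positive weights has denominator at least $n^{-C}$, because $\kappa(t)\ge c(1-t)^\omega$. Moreover, $Z$ varies by at most $C$ on $[n^7,\infty)$.

Take a grid of mesh $n^{-L}$ in $(0,n^7]$, with $L$ large. A given cell contains a mutual distance with probability at most $n^{-4}$. Since $|Z|\le Cn$, the mean $EZ$ varies by at most $C$ on each cell and on $[n^7,\infty)$. On our event, every $h$ therefore has a grid point at which both $Z$ and $EZ$ differ by at most $C$ from their values at $h$.

Thus $\sup_{h>0}|Z/EZ-1|\le Cn^{-1/20}$ with probability at least $1-Cn^{-4}$. Since $Z(\hat h_n)\le\inf Z+1$, the lemma follows. ∎

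Let $\underline h_j$ and $\bar h_j$ be the infimum and the supremum of $\bigcup_{2^j\le m<2^{j+1}}H_m$.

**Lemma 3.** *If $J_l$ is below a suitable constant, then $D(\bar h_j)+\bar h_j^4\le CJ_j$ for $j\ge l$, and*
$$cJ_l\le\sum_{j\ge l}2^{-j}\,\bar h_j^{-d}\le\sum_{j\ge l}2^{-j}\,\underline h_j^{-d}\le CJ_l. \tag{3.5}$$

*Proof.* By (3.3) the hypothesis forces $l$ to be large. Let $h\in H_m$, where $2^j\le m<2^{j+1}$ and $j\ge l$. Lemma 1 gives $D(h)+1/k\le CJ_j$. The first assertion follows from (iii) and the continuity of $D$.

Put $v=2^{-j}h^{-d}$. By Lemma 1 again, there is a fixed integer $\nu$ such that
$$D(h)+2^{-\nu}v\le I_{m-1}(h)\le(1+2^{-j/30})J_{j-\nu}.$$
By definition, $J_{j+\nu+1}\le D(h)+2^{-\nu-1}v$ and $J_{j-\nu-1}\le D(h)+2^{\nu+1}v$. Consequently
$$v\le C\big(J_{j-\nu}-J_{j+\nu+1}+2^{-j/30}J_j\big),$$
$$J_{j-\nu-1}-J_{j-\nu}\le C\big(v+2^{-j/30}J_j\big).$$
Let $h$ tend to $\underline h_j$ in the first inequality and to $\bar h_j$ in the second, and sum over $j\ge l$. The differences telescope. The remainders add up to at most $C2^{-l/30}J_l$, which can be absorbed since $l$ is large. ∎

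Now assume (iv), so that $f\ge c$ on $U$ by (ii). Given a compact $A'\subset U$, fix $\chi\in C_c^\infty(U)$ equal to one near $A'$, and put $g=\chi r$. Let $g_h$ be obtained by restricting the Fourier transform of $g$ to $|\xi|\le1/h$, and let
$$G_h=h^2(|\nabla g_h|+|\nabla^2g_h|).$$

**Lemma 4.** *For $h$ below a suitable constant,*
$$\|g-g_h\|^2+\|G_h\|^2\le C(D(h)+h^4), \tag{3.6}$$
$$|g_h-P_vg_h|\le C\,MG_h\quad\text{on }A',\quad 0<v\le h, \tag{3.7}$$
$$\int_{A'}\sup_{v\le h}b_v^2\,dx\le C(D(h)+h^4). \tag{3.8}$$

*Proof.* Fix $\eta\in C_c^\infty(U)$ equal to one near the support of $\chi$. By the symmetry of $K$,
$$\begin{aligned}2\int\eta^2\,r\,b_h\,(K_h*f)\,d\mu=\iint K_h(x-y)\big\{&((\eta r)(x)-(\eta r)(y))^2\\&-r(x)r(y)(\eta(x)-\eta(y))^2\big\}\,\mu(dx)\mu(dy).\end{aligned} \tag{3.9}$$
The left side is at most $C\sqrt{D(h)}$, and the second term in braces contributes $O(h^2)$. Let $V$ be the $h$-neighbourhood of the support of $\chi$, and put
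$$\mathcal E(x)=\int K_h(y)(r(x+y)-r(x))^2dy.$$
We have shown that $\int_V\mathcal E\le C(\sqrt{D(h)}+h^2)$.

Since $f(x+y)/(K_h*f)(x)=1+O(h)$ for $x\in V$ and $|y|\le h$,
$$|P_hr-K_h*r|\le Ch\sqrt{\mathcal E}\quad\text{on }V. \tag{3.10}$$
Furthermore,
$$\begin{aligned}g-K_h*g={}&\chi\,(r-K_h*r)+r\,(\chi-K_h*\chi)\\&-\int K_h(y)(\chi(\cdot+y)-\chi)(r(\cdot+y)-r)\,dy.\end{aligned}$$
Hence $|g-K_h*g|\le C(|b_h|+h^2+h\sqrt{\mathcal E})1_V$, and so
$$\|g-K_h*g\|^2\le C(D(h)+h^4).$$
Since $K$ is a symmetric density, $1-\hat K(\xi)\ge c(1\wedge|\xi|^2)$. Plancherel's identity and $\|\nabla g_h\|\le C(\|g\|+\|\nabla^2g_h\|)$ now give (3.6).

Taylor's formula with integral remainder gives $|g_h-K_v*g_h|\le Cv^2M|\nabla^2g_h|$. As in (3.10), on $A'$,
$$|P_vg_h-K_v*g_h|\le Cv\int K_v(y)|g_h(\cdot+y)-g_h|\,dy\le Cv^2M|\nabla g_h|.$$
This proves (3.7). Finally, for $v\le h$ we have on $A'$
$$|b_v|\le|g-g_h|+CM(g-g_h)+CMG_h,$$
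and (3.8) follows from (3.6). ∎

**Lemma 5.** *For $x\in A$ and $0<t\le1$,*
$$E\sup_{n\le m\le2n}\ \sup_{t\le h\le1}\zeta_m(x;h)^2\le C/(nt^d).$$

*Proof.* For $\tau\le1$, the sequence $\sup_{h\le2\tau}|S_m^l|$ is a submartingale in $m$. By Doob's inequality it suffices to bound its second moment at $m=2n$. As $K$ is a finite mixture of indicators of balls, it suffices to do so for the window.

Symmetrize with random signs, condition on the data, and order the observations by their distance to $x$. The supremum becomes a maximum of partial sums. A second use of Doob's inequality then gives
$$E\sup_{m\le2n}\ \sup_{h\le2\tau}(S_m^l)^2\le Cn\tau^d.$$
By (3.1), the range $\tau\le h\le2\tau$ contributes at most $C/(n\tau^d)$. Sum over $\tau=t,2t,4t,\dots$ ∎

**Lemma 6.** *Let $A$ be a convex body with $\mu(A)=1$ and $c\le f\le C$ on $A$. If $r$ is bounded and not almost everywhere constant on $A$, then (ii) and (iii) hold.*

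*Proof.* Condition (ii) is clear. Let $h\le1$. Cut the segment joining $x,y\in A$ into $l=\lceil2\operatorname{diam}(A)/h\rceil$ equal steps. The map sending $(x,y)$ to the ends of one step has Jacobian $l^{-d}$. By Cauchy–Schwarz,
$$\iint_{A^2}(r(x)-r(y))^2\le l^{d+2}\iint_{A^2,\ |x-y|\le h/2}(r(x)-r(y))^2.$$
Identity (3.9) with $\eta=1$ now gives $\sqrt{D(h)}\ge ch^2$. For $h\ge1$, multiply that identity by $h^d$ and use $K(\cdot/h)\ge K$. ∎

We shall also use the following consequence of Fatou's lemma and Lebesgue's density theorem.

**(R)** If sets $F_l$ satisfy $\liminf|F_l\cap Q|\ge c|Q|$ for all cubes $Q$ in a box, then almost every point of the box lies in infinitely many $F_l$.

### 3.2. Proof of Theorem 1

Let $2^l\le n<2^{l+1}$. The errors are bounded, so by (3.3) we may suppose that $J_l$ is below any given constant. Put $h^*=\sup_{j\ge l}\bar h_j$ and
$$W_j(x)=\sup_{2^j\le m<2^{j+1}}\ \sup_{\underline h_j\le h\le1}\zeta_m(x;h)^2.$$
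By Lemma 2, outside an event of probability at most $Cn^{-2}\le CI_n$, we have $\hat h_m\in H_m$ for all $m\ge n$. Then
$$\sup_{m\ge n}(\hat r_m(x)-r(x))^2\le2\sup_{v\le h^*}b_v(x)^2+2\sum_{j\ge l}W_j(x).$$
By Lemma 3 and (3.8), the first term has integral at most $CJ_l$ over $A'$. By Lemma 5 and (3.5), the second has expectation at most $CJ_l$ at each point. Since $J_l\asymp I_n$, (2.1) follows. ∎

### 3.3. Proof of Theorem 2

In (a) and (c) it suffices to work on a compact $A'\subset U$.

*Proof of (a).* Let $n_l$ be the first $n\ge2$ with $I_n\le2^{-l}$. By Theorem 1, w.p.1 and for almost every $x\in A'$,
$$\sum_l2^l\,l^{-1-\delta}\sup_{m\ge n_l}(\hat r_m(x)-r(x))^2<\infty.$$
The terms of this series tend to zero, and every $n\ge2$ with $2^{-l-1}<I_n\le2^{-l}$ satisfies $n\ge n_l$.

*Proof of (b).* By (3.3) the hypothesis always holds for $\beta>4/(4+d)$, so we may suppose $\beta<1$. By the first inequality of (3.5), there is a sequence of values $n=2^j$ along which $n^\beta/(n\bar h_j^d)\to\infty$. Along it, uniformly for $h\in H_n$, we have $nh^d\to\infty$ and eventually $h^d\le n^{\beta-1}$.

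Fix $\theta\in(0,1)$. Let $\phi(t)=1\wedge(2-|t|)_+$ and
$$T(x)=\sum_iK((x-X_i)/h)(Y_i-r(x)),\qquad \Phi(h)=\int_A\phi\Big(\frac{T(x)}{\theta\sqrt{nh^d}}\Big)dx.$$
The terms of $T(x)$ are bounded and $\operatorname{Var}T(x)\ge cnh^d$. By the Berry–Esseen theorem, $E\Phi(h)\le C\theta$ for large $n$.

Changing one observation changes $\Phi(h)$ by at most $Ch^d/(\theta\sqrt{nh^d})$. The bounded differences inequality (McDiarmid, 1989) gives
$$P(\Phi(h)>E\Phi(h)+\theta)\le\exp(-c\theta^4n^{1-\beta}).$$
On $[n^{-1/d},1]$ the function $\Phi$ is Lipschitz, with a constant polynomial in $n$. A union bound over a net of $H_n$, together with Lemma 2, shows that w.p.1, $\Phi(\hat h_n)\le C\theta$ eventually along our sequence.

The denominator of (1.1) has integral $nh^d$, so it exceeds $nh^d/\theta$ on a set of measure at most $\theta$. Hence
$$(\hat r_n(x)-r(x))^2\ge\theta^4/(n\bar h_j^d)$$
on $A$, outside a set of measure $C\theta$. By Fatou's lemma, the points where $n^\beta(\hat r_n-r)^2$ stays bounded have measure at most $C\theta$. Let $\theta\to0$. Together with (a), this also gives (2.2).

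*Proof of (c).* Here $\beta<1$ by (3.3). By (3.5), $t_j:=c2^{-j(1-\beta)/d}\le\underline h_j$ for large $j$. In the notation of Lemma 4, put
$$F_j=|g_{t_j}-g_{\bar h_j}|+|g_{t_{j+1}}-g_{t_j}|+G_{\bar h_j}.$$
By (3.6) and Lemma 3, $\|F_j\|^2\le C2^{-j\beta}$.

The function $F_j$ is a sum of moduli of functions with frequencies at most $C/t_j$. By the Plancherel–Pólya inequality (Triebel, 1983, Ch. 1), the function $F_j^*(x)=\sup_{|y|\le\sqrt d\,t_j}F_j(x+y)$ satisfies $\|F_j^*\|\le C\|F_j\|$. If $x$ and $x'$ lie in one cube of side $t_j$, then $MF_j(x)\le MF_j^*(x')$. Therefore the set $\{MF_j>2^{-j\beta'/2}\}$ meets at most
$$Ct_j^{-d}\,2^{-j(\beta-\beta')}\le C\,2^{j(1-2\beta+\beta')}$$
cubes of the lattice of mesh $t_j$. The upper limit of these sets has at most the stated dimension, and it is empty if the exponent is negative.

At a point $x\in A'$ outside this upper limit, $g_{t_j}(x)$ converges to some $r^*(x)$. By (3.7), for large $j$,
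$$\sup_{v\le\bar h_j}|P_vr(x)-r^*(x)|\le C\sum_{l\ge j}MF_l(x)\le C2^{-j\beta'/2}.$$
Finally, $\sum_j2^{j\beta'}EW_j(x)<\infty$ by Lemma 5. Lemma 2 completes the proof. ∎

### 3.4. Proof of Theorem 3

*Proof of (a).* Let $g\in H^s(\mathbb R^d)$ agree with $r$ near $\bar A$. For small $h$, the bound (3.10) holds on $A$, and Plancherel's identity gives
$$D(h)\le C\int\{h^4+1\wedge|h\xi|^4\}\,|\hat g(\xi)|^2d\xi.$$
Since $s<2$, it follows that $\int_0^1D(h)h^{-2s-1}dh<\infty$.

The numbers $t_j=(a_{2^j}2^{-j})^{1/(2s+d)}$ eventually decrease geometrically. We can thus choose $h_j\in[t_j,2t_j]$ with $\sum D(h_j)t_j^{-2s}<\infty$. For large $j$,
$$J_j\le D(h_j)+t_j^{2s}/a_{2^j},$$
so $\sum J_jt_j^{-2s}<\infty$. By Theorem 1, the series $\sum_jt_j^{-2s}\sup_{m\ge2^j}(\hat r_m(x)-r(x))^2$ converges w.p.1 at almost every interior point of $A$. This proves (a).

*Proof of (b).* Let $X$ be uniform on $[-1,2]^d$, and let $Y=r(X)\pm1$ with an independent symmetric sign. Then $P_hr=K_h*r$ on $A$ for $h\le1$.

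*Construction.* Put $\tilde a_j=a_{2^{(5+d)j}}$ and $\sigma_j=\sum_{i\le j}1/\tilde a_i$, so that $\sigma_j\to\infty$. Define
$$t_j=2^{-j},\qquad p_j=\frac1{\tilde a_j\sigma_j},\qquad \gamma_j=\sigma_j^{-s/d},\qquad \lambda_j=\gamma_j^{1/2}t_j^s,\qquad n_j=\Big\lfloor\frac1{p_j\lambda_j^2t_j^d}\Big\rfloor.$$
By the Abel–Dini theorem, $\sum p_j=\infty$ and $\sum p_j\gamma_j<\infty$. Also $p_j\to0$, and the ratios $p_{j+1}/p_j$ and $\gamma_{j+1}/\gamma_j$ tend to one. Eventually $a_{n_j}\le\tilde a_j$, while $n_j\lambda_j^{(2s+d)/s}\sim\tilde a_j\sigma_j^{1/2}$. Thus
$$\lambda_j/\rho_{n_j}\to\infty. \tag{3.11}$$

Starting from a large index, lay intervals $E_j$ of length $p_j$ end to end in $[0,1]$. Whenever there is no room for the next one, begin a new *round* at $0$. Let $\phi_j$ be a fixed smooth bump rescaled to $E_j$ and equal to one on its middle half. Put
$$r(x)=\sum_ju_j(x_1),\qquad u_j(z)=\lambda_j\phi_j(z)\cos(z/t_j).$$

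A second difference of $\sum u_i$ with step at most $t_j$ has $L^2$ norm at most
$$C\sum_i\lambda_i\sqrt{p_i}\,(1\wedge t_j^2/t_i^2)\le Ct_j^s\sum_i\sqrt{p_i\gamma_i}\;2^{-\min(s,2-s)|i-j|}.$$
The last sum is square summable in $j$. By the characterization of $H^s$ through second differences (Stein, 1970, Ch. V), $r$ is locally in $H^s$. The same bound gives $D(t_j)\le Cp_j\lambda_j^2$. Lemma 1 then shows that, for large $j$,
$$h\ge ct_j\quad\text{for all }h\in H_{n_j}. \tag{3.12}$$

Since $p_j\le\log(\sigma_j/\sigma_{j-1})$, each round multiplies $\sigma_j$ by at least $e^{1/2}$. When $s=1$ we have $|u_j'|\le C\gamma_j^{1/2}$, so $r$ is then Lipschitz.

*The bias.* Let $\Delta_j$ be the centred second difference in $x_1$ with step $\pi t_j$, and fix $0<\delta<\min(s,2-s)$. The kernel has bounded variation and $u_i$ has a primitive bounded by $C\lambda_it_i$. Hence
$$|\Delta_ju_i|\le C\lambda_j2^{-\delta|i-j|},\qquad |\Delta_jK_h*u_i|\le C\lambda_j2^{-\delta|i-j|}(1\wedge t_i/h).$$
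There is therefore a constant $\Lambda$ such that $|\Delta_jK_h*r|\le\lambda_j/2$ for $h\ge\Lambda t_j$.

The other intervals $E_i$ which overlap $E_j$ belong to other rounds, and the smallest such $|i-j|$ tends to infinity. So, for $x_1$ in the middle third of $E_j$,
$$\Delta_jr=-4\lambda_j\cos(x_1/t_j)+o(\lambda_j).$$
Let $j$ be large and $\Lambda t_j\le h\le1$. Then $|\Delta_jb_h|\ge\lambda_j$ at those points of the middle third where the cosine has modulus at least $1/2$. Consequently
$$|b_h|\ge\lambda_j/4\quad\text{for a fixed proportion of the }x_1\in E_j. \tag{3.13}$$

Taking $t_j\asymp h$ in (3.13) gives (iii) for small $h$. At a point of $A$ whose first coordinate is the largest maximizer of $\sum u_j$, we have $P_hr<r$ for all $h\in(0,\infty]$. So the continuous function $D$ is positive on $(0,\infty]$, and (iii) holds. Conditions (i) and (ii) are clear.

*Conclusion.* By (3.12) there is a fixed $l$ such that, for large $j$ and $n=n_{j-l}$, all $h\in H_n$ lie in $[\Lambda t_j,1]$. By Lemma 2, (3.13) applies to $\hat h_n$ for all large $j$, w.p.1. By Lemma 5, at each $x\in A$,
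$$P\Big(\sup_{h\in H_n}|\zeta_n(x;h)|>\lambda_j/8\Big)\le Cp_j\to0.$$
In a given round, consider the points $x\in A$ at which this event occurs for the index $j$ with $x_1\in E_j$. Their measure tends to zero in mean, and hence w.p.1 along a subsequence of rounds.

By (3.13) and (R), almost every $x\in A$ satisfies $|\hat r_{n_{j-l}}(x)-r(x)|\ge\lambda_j/8$ infinitely often. Since $\lambda_j\asymp\lambda_{j-l}$, (3.11) completes the proof. ∎

### 3.5. Proof of Theorem 4

Take $r$ smooth, constant near $0$ and near $1$, and equal to $x$ on $[1/3,2/3]$. Let $Y=r(X)\pm1$ as above. We construct $f=1+\sum_l\Psi_l'$ on $[0,1]$, with $1/2\le f\le2$ and with each $\Psi_l$ smooth and supported in $[0.39,0.61]$. By Lemma 6, conditions (i)–(iii) hold with constants independent of the construction.

*One stage.* Let $f_0=1+\sum_{i<l}\Psi_i'$ be given, and let $n=n_l$ be large. The constants in $O(\cdot)$ and $\asymp$ below may depend on $f_0$. We require all later stages together to change $f$ by at most $n^{-2}$. Put
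$$\psi=-\tfrac16(r''+2r'f_0'/f_0),\qquad c_2=\int\psi^2f_0>0,\qquad h_m^0=(8c_2m)^{-1/5},\qquad h_*=h_n^0.$$
With $\eta=(1-\gamma)/300$, let
$$w=h_*n^{-\eta},\qquad t=h_*n^{-10\eta},\qquad \lambda=h_*^2n^{\eta/4}.$$
Take points $z_i$ spaced by $5h_*$ throughout $[0.4,0.6]$. Take a smooth $\phi$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define
$$\Psi_l(x)=\Psi(x)=\lambda\sum_i\phi((x-z_i)/w)\sin(x/t).$$
The Hölder norm of order $\gamma$ of $\Psi'$ is $O(\lambda t^{-1-\gamma})$, which tends to zero as $n\to\infty$. So all the requirements on $f$ are met if the $n_l$ grow fast enough.

*The bias.* For $h\asymp h_*$, integration by parts gives
$$\int_{-h}^hy\,\Psi'(x+y)\,dy=h\{\Psi(x+h)+\Psi(x-h)\}+O(\lambda t).$$
Also $\int_{-h}^h\Psi'(x+y)dy=O(\lambda)$. Since $r$ is linear near the support of $\Psi$,
$$b_h(x)=h^2\psi(x)-\frac{\Psi(x+h)+\Psi(x-h)}{2f_0(x)}+O(h_*^2n^{-9\eta}). \tag{3.14}$$

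*The bandwidth.* Given that a window contains $N>0$ points, the estimate is an average of $N$ independent variables with mean $P_hr(x)$ and variance $1+O(h^2)$. Hence, for $n\le m\le2n$ and $h\asymp h_*$,
$$I_{m-1}(h)=D(h)+\frac{1+O(n^{-8\eta})}{2mh}.$$
As $\|\Psi\|^2=O(\lambda^2n^{-\eta})=o(h_*^4)$, this equals $c_2h^4+1/(2mh)+o(h_*^4)$. By Lemma 1 and (iii), every $h\in H_m$ is of order $h_*$. Therefore $h/h_m^0\to1$ uniformly for $h\in H_m$.

For $h_*/2\le h\le2h_*$, the two translates of $\Psi$ in (3.14) have disjoint supports. Their integrals against $\psi$ are $O(\lambda t/h_*)$. On this range we thus have the finer expansion
$$I_{m-1}(h)=c_2h^4+\frac1{2mh}+\int\frac{\Psi^2}{2f_0}+O(h_*^4n^{-8\eta}).$$
The third term does not depend on $h$, and $8\eta<1/30$. It follows that
$$|h-h_m^0|=O(h_*n^{-4\eta})=o(w)\qquad(h\in H_m,\ n\le m\le2n). \tag{3.15}$$

*Conclusion.* As $m$ runs from $n$ to $2n$, $h_m^0$ decreases from $h_*$ to $2^{-1/5}h_*$ by steps which are $o(w)$. Choose at least $h_*/(40w)$ values of $m$ for which the $h_m^0$ are $3w$ or more apart. By Lemma 2, w.p.1, (3.15) applies to $\hat h_m$ at all late stages.

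The sets $\{x:|\Psi(x+\hat h_m)|\ge\lambda/2\}$ corresponding to the chosen values of $m$ are then disjoint. For large $l$, their union fills an absolute proportion of each fixed subinterval of $[0.4,0.6]$. On each of these sets, (3.14) gives $|b_{\hat h_m}(x)|\ge\lambda/10$.

By Lemma 5, at each $x$,
$$P\Big(\sup_{n\le m\le2n}\ \sup_{h_*/2\le h\le1}|\zeta_m(x;h)|>\lambda/20\Big)=O(n^{-\eta/2}).$$
Choose $n_l$ so large that this probability is at most $2^{-l}$, and that $\lambda^2\ge l\,m^{\eta/4}I_m$ for $n\le m\le2n$. The Borel–Cantelli lemma, Fubini's theorem and (R) give the theorem with $\delta=\eta/4$. ∎
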